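\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A short direct proof of the eigenvalue distribution of symmetrized Toeplitz sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in L^1([-\pi,\pi])$ have real Fourier coefficients, let $T_n[f]$ be its $n$-th Toeplitz matrix, and let $Y_n$ be the anti-identity matrix. Ferrari, Furci, Hon, Mursaleen, and Serra-Capizzano, and independently Mazza and Pestana, proved that the eigenvalues of $Y_nT_n[f]$ are asymptotically distributed as $\pm|f|$. We give a one-page proof from the spectral theorem for symmetric matrices, Taylor's formula, and the $L^1$ convergence of Fej\'er means. It needs no distribution theorem for Toeplitz or Hankel matrices and no matrix perturbation theory. For compactly supported $C^2$ test functions it gives an explicit error bound for every $n$. The argument extends to integrable matrix-valued functions with Hermitian Fourier coefficients.
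\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep eigenvalue distribution \sep Fej\'er means
\MSC 15B05 \sep 15A18 \sep 47B35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $f\in L^1([-\pi,\pi])$ be extended periodically, and suppose that its Fourier coefficients $a_k$ are real. The Toeplitz matrix $T_n[f]=[a_{k-l}]_{k,l=1}^n$ need not be symmetric. Reversing the order of its rows, that is, multiplying it by the anti-identity matrix $Y_n$, gives the real symmetric matrix
\[
H_n=Y_nT_n[f]=[a_{n+1-k-l}]_{k,l=1}^n .
\]
Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES, which raised the question of how the eigenvalues of $H_n$ behave. The asymptotic inertia was found in \cite{HMS} for $f\ne0$ almost everywhere. The main result of Ferrari, Furci, Hon, Mursaleen, and Serra-Capizzano \cite[Theorem 3.2 and Corollary 3.3]{FFHMS}, obtained independently by Mazza and Pestana \cite{MP}, is that
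\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(H_n))
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{F(|f(\theta)|)+F(-|f(\theta)|)}{2}\,d\theta
\end{equation}
for every continuous $F$ with compact support.

All the earlier proofs known to us reduce \eqref{eq:limit} to a Szeg\H{o}-type theorem by a perturbation argument. In \cite{FFHMS}, the matrix $H_n$ is cut into blocks, in different ways for even and odd $n$, and three results are then invoked: the $L^1$ Avram--Parter theorem for the off-diagonal blocks, the Fasino--Tilli theorem \cite{FT} for the diagonal Hankel blocks, and the limit theorem for approximating classes of sequences (a.c.s.) \cite{GS}. The proof in \cite{MP} and its multilevel version \cite{MP2} use block generalized locally Toeplitz sequences. The multilevel proof in \cite{FFS} avoids the Fasino--Tilli theorem by treating trigonometric polynomials first. It keeps the block splitting, the Avram--Parter theorem, and the a.c.s.\ theorem, and adds a trace-norm estimate.

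In this work we prove \eqref{eq:limit}, under the same hypotheses, without any of these tools and without comparing $H_n$ with another matrix. Each eigenvector of $H_n$ expresses its eigenvalue as a weighted mean of the values $\pm|f(\theta)|$. Taylor's formula bounds the error made in exchanging $F$ with this mean, and the sum of these bounds over all eigenvectors can be computed exactly. For $F\in C_c^2(\mathbb R)$, the error in \eqref{eq:limit} at size $n$ turns out to be at most
\[
\frac{\|F''\|_{L^1(\mathbb R)}}{2\pi}\int_{-\pi}^{\pi}|f-f_n|\,d\theta+\frac{\|F\|_\infty}{\sqrt n},
\]
where $f_n$ is the Fej\'er mean of $f$; see Theorem~\ref{thm:main}.

Two of the ideas are borrowed. Writing eigenvalues as means of a symbol is the idea behind the inequalities of Berezin \cite{Be} and Lieb \cite{Li}. Such inequalities were applied to Szeg\H{o}-type theorems by Laptev and Safarov \cite{LS}, with remainders involving $F''$, and by Camper and Mitkovski \cite{CM}, whose method for real symbols is the closest to ours. Our Lemma~\ref{lem:tool} is a variant of the reverse Jensen inequality of Dragomir and Ionescu \cite{DI}. What we add is the choice of the weights \eqref{eq:weights}, which absorb the flip and the phase of $f$, and the use of an odd function in Lemma~\ref{lem:tool}, which reduces the summed error to $f-f_n$.

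The proof is in Subsection~\ref{ssec:scalar}. For completeness, Subsection~\ref{ssec:block} also proves the two block results of \cite{FFHMS}, neither of which is needed for \eqref{eq:limit}. The application to preconditioning in \cite{FFHMS} is not revisited. Two examples illustrate the error bound at the end of the paper.

\section{Preliminaries on Toeplitz matrices}

For an integrable scalar or matrix function $h$ we write
\[
\av{h}=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)\,d\theta ,
\]
so that $a_k=\av{fe^{-\ii k\theta}}$. We denote Lebesgue measure by $\mu$, and the compactly supported continuous and twice continuously differentiable functions by $C_c(\mathbb R)$ and $C_c^2(\mathbb R)$.

\begin{definition}[{cf.\ \cite[Definition 3.1]{GS}}]\label{def:dist}
Let $g$ be measurable on a set $D\subset\mathbb R^d$ with $0<\mu(D)<\infty$. For Hermitian $A_n\in\mathbb C^{n\times n}$ and real $g$, the notation $\{A_n\}_n\sim_\lambda g$ means that
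\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(A_n))=\frac1{\mu(D)}\int_DF(g)\,d\mu
\qquad\text{for all }F\in C_c(\mathbb R).
\]
For arbitrary, possibly rectangular, matrices, $\{A_n\}_n\sim_\sigma g$ means the same with the average taken over the singular values and with $|g|$ in place of $g$.
\end{definition}

Both averages are bounded by $\|F\|_\infty$, and $C_c^2(\mathbb R)$ is uniformly dense in $C_c(\mathbb R)$. It therefore suffices to test such relations on $F\in C_c^2(\mathbb R)$.

For bounded $f$, the relation $\{T_n[f]\}_n\sim_\lambda f$ in the real-valued case goes back to Szeg\H{o} \cite{GrS}, and $\{T_n[f]\}_n\sim_\sigma f$ to Parter \cite{Pa} and Avram \cite{Av}. Zamarashkin and Tyrtyshnikov \cite{ZT} and Tilli \cite{Ti} extended both to $L^1$. We use none of these results. From Fourier analysis we need only the following textbook fact.

\begin{theorem}[{Fej\'er; see \cite[Chapter I, Section 2]{Ka}}]\label{thm:fejer}
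Suppose $f\in L^1([-\pi,\pi])$, and let
\[
f_n(\theta)=\sum_{|m|<n}\Bigl(1-\frac{|m|}{n}\Bigr)a_me^{\ii m\theta}.
\]
Then $\av{|f-f_n|}\to0$ as $n\to\infty$.
\end{theorem}

\section{Main results}

We begin with an inequality for probability measures on the line and deduce the distribution of $\{Y_nT_n[f]\}_n$ from it. Block matrices are treated afterwards.

\subsection{A general inequality and the distribution of $\{Y_nT_n[f]\}_n$}\label{ssec:scalar}

For $F\in C_c^2(\mathbb R)$, set
\[
G(x)=\int_{-x}^{x}|F''(t)|\,dt,\qquad x\in\mathbb R .
\]
Then $G$ is odd, $G'\ge|F''|$, and $|G|\le\|F''\|_{L^1}$.

\begin{lemma}\label{lem:tool}
Suppose $\nu$ is a probability measure on $\mathbb R$ with finite first moment and mean $\lambda$. Then, for $F\in C_c^2(\mathbb R)$,
\[
\Bigl|\int F\,d\nu-F(\lambda)\Bigr|\le\int(x-\lambda)\,G(x)\,d\nu(x).
\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
|F(x)-F(\lambda)-F'(\lambda)(x-\lambda)|
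=\Bigl|\int_\lambda^x(x-t)F''(t)\,dt\Bigr|
\le(x-\lambda)\bigl(G(x)-G(\lambda)\bigr).
\]
Integrate against $\nu$. The terms containing $F'(\lambda)$ and $G(\lambda)$ vanish, because $\int(x-\lambda)\,d\nu=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose $f\in L^1([-\pi,\pi])$ has real Fourier coefficients, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H_n=Y_nT_n[f]$. Then, for all $n\ge1$ and $F\in C_c^2(\mathbb R)$,
\begin{equation}\label{eq:bound}
\biggl|\frac1n\sum_{j=1}^nF(\lambda_j)-\av{\frac{F(|f|)+F(-|f|)}2}\biggr|
\le\|F''\|_{L^1}\av{|f-f_n|}+\frac{\|F\|_\infty}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $v=v(\theta)$ be the column vector with entries $v_k=e^{\ii(k-(n+1)/2)\theta}$, $1\le k\le n$. Then $v_kv_l=e^{-\ii m\theta}$ with $m=n+1-k-l$, and each $m$ with $|m|<n$ comes from $n-|m|$ pairs $(k,l)$. Hence
\begin{equation}\label{eq:v}
\av{vv^*}=I_n,\qquad \av{f\,vv^T}=H_n,\qquad v^*v=n,\qquad v^TH_nv=n\overline{f_n}.
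\end{equation}
Put $d_n=v^Tv/n=\frac1n\sum_{k}e^{\ii(2k-n-1)\theta}$. These $n$ exponentials are orthonormal, so $\av{|d_n|}\le\av{|d_n|^2}^{1/2}=n^{-1/2}$.

Choose a real orthonormal basis $u_1,\dots,u_n$ with $H_nu_j=\lambda_ju_j$, and put $p_j=u_j^Tv$. Write $f=\omega|f|$, taking $\omega=1$ where $f=0$. Since $|\omega|=1$, the weights
\begin{equation}\label{eq:weights}
w_j^\pm=\tfrac12\bigl(|p_j|^2\pm\re(\omega p_j^2)\bigr)
\end{equation}
are nonnegative. They define positive measures $\nu_j$ on $\mathbb R$ by
\[
\int\Phi\,d\nu_j=\av{\Phi(|f|)\,w_j^++\Phi(-|f|)\,w_j^-}.
\]
The first moments are finite because the weights are bounded and $f\in L^1$. By \eqref{eq:v}, the measure $\nu_j$ has mass $\av{|p_j|^2}=1$ and mean $\re\av{fp_j^2}=u_j^TH_nu_j=\lambda_j$. Moreover, $\sum_ju_ju_j^T=I_n$ and $\sum_j\lambda_ju_ju_j^T=H_n$, so that for every $\theta$
\begin{equation}\label{eq:sums}
\begin{aligned}
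\tfrac1n\textstyle\sum_j(w_j^++w_j^-)&=\tfrac1n\,v^*v=1,\\
\tfrac1n\textstyle\sum_j(w_j^+-w_j^-)&=\tfrac1n\re(\omega\,v^Tv)=\re(\omega d_n),\\
\tfrac1n\textstyle\sum_j\lambda_j(w_j^+-w_j^-)&=\tfrac1n\re(\omega\,v^TH_nv)=\re(\omega\overline{f_n}).
\end{aligned}
\end{equation}

We compare both terms on the left of \eqref{eq:bound} with $S=\frac1n\sum_j\int F\,d\nu_j$. The first two lines of \eqref{eq:sums} give
\begin{equation}\label{eq:first}
\biggl|S-\av{\frac{F(|f|)+F(-|f|)}2}\biggr|
=\biggl|\av{\frac{F(|f|)-F(-|f|)}2\re(\omega d_n)}\biggr|
\le\frac{\|F\|_\infty}{\sqrt n}.
\end{equation}
Next, apply Lemma~\ref{lem:tool} to each $\nu_j$, recall that $G$ is odd, and use the first and third lines of \eqref{eq:sums}:
\begin{equation}\label{eq:second}
\begin{aligned}
\Bigl|S-\frac1n\sum_jF(\lambda_j)\Bigr|
&\le\frac1n\sum_j\av{G(|f|)\bigl(|f|(w_j^++w_j^-)-\lambda_j(w_j^+-w_j^-)\bigr)}\\
&=\av{G(|f|)\bigl(|f|-\re(\omega\overline{f_n})\bigr)}
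\le\|F''\|_{L^1}\av{|f-f_n|}.
\end{aligned}
\end{equation}
The last step uses $|f|=\omega\overline f$. Adding \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:bound}.
\end{proof}

To state the limit in the notation of \cite{FFHMS}, let $g$ be a function on $[0,2\pi]$. Let $\psi_g$ and $\phi_g$ be its extensions to $[-2\pi,2\pi]$ given by
\[
\psi_g(\theta)=-g(\theta+2\pi),\qquad \phi_g(\theta)=-g(-\theta),\qquad -2\pi\le\theta<0 .
\]

\begin{corollary}[{\cite[Theorem 3.2 and Corollary 3.3]{FFHMS}}]\label{cor:main}
Suppose $f\in L^1([-\pi,\pi])$ has real Fourier coefficients. Then \eqref{eq:limit} holds for all $F\in C_c(\mathbb R)$. Equivalently,
\[
\{Y_nT_n[f]\}_n\sim_\lambda\psi_{|f|}\qquad\text{and}\qquad\{Y_nT_n[f]\}_n\sim_\lambda\phi_{|f|}
\]
over $[-2\pi,2\pi]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:fejer}, the right side of \eqref{eq:bound} tends to zero. This proves \eqref{eq:limit} for $F\in C_c^2(\mathbb R)$, and hence for $F\in C_c(\mathbb R)$. Since $f$ is periodic, the right side of \eqref{eq:limit} is the average over $[-2\pi,2\pi]$ of both $F(\psi_{|f|})$ and $F(\phi_{|f|})$.
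\end{proof}

\begin{remark}
The singular values of $T_n[f]$ are the numbers $|\lambda_j|$. Taking $F$ even in \eqref{eq:limit} therefore gives $\{T_n[f]\}_n\sim_\sigma f$. For real Fourier coefficients, the $L^1$ Avram--Parter theorem is thus a consequence of the proof above.
\end{remark}

\subsection{Spectral results on block matrix sequences}\label{ssec:block}

For matrix-valued $f$, the singular value decomposition takes the place of $f=\omega|f|$. We write $\|\cdot\|$ for the spectral norm.

\begin{theorem}\label{thm:matrix}
Suppose $f:[-\pi,\pi]\to\mathbb C^{s\times s}$ is integrable and has Hermitian Fourier coefficients $a_k$. Let $T_{n,s}[f]=[a_{k-l}]_{k,l=1}^n$, and let $\lambda_1,\dots,\lambda_{sn}$ be the eigenvalues of the Hermitian matrix $H=(Y_n\otimes I_s)T_{n,s}[f]$. Then, for $F\in C_c^2(\mathbb R)$,
\begin{multline*}
\biggl|\frac1{sn}\sum_{j=1}^{sn}F(\lambda_j)
-\frac1s\sum_{r=1}^s\av{\frac{F(\sigma_r(f))+F(-\sigma_r(f))}2}\biggr|\\
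\le\|F''\|_{L^1}\av{\|f-f_n\|}+\frac{\|F\|_\infty}{\sqrt n}.
\end{multline*}
Consequently, the left side tends to zero for every $F\in C_c(\mathbb R)$.
\end{theorem}

\begin{proof}
For $V=v\otimes I_s$ we have $V^TV=nd_nI_s$ and, as in \eqref{eq:v},
\[
\av{VV^*}=I_{sn},\qquad\av{VfV^T}=H,\qquad V^*V=nI_s,\qquad V^THV=nf_n^* .
\]
Choose an orthonormal basis with $Hu_j=\lambda_ju_j$ and, for each $\theta$, a singular value decomposition $f=\sum_{r=1}^s\sigma_r\xi_r\eta_r^*$. Define
\[
\alpha_{jr}=\xi_r^*V^*u_j,\qquad\beta_{jr}=\eta_r^*V^Tu_j,\qquad
w_{jr}^\pm=\tfrac14|\alpha_{jr}\pm\beta_{jr}|^2,
\]
\[
\int\Phi\,d\nu_j=\Bigl\langle\sum_r\bigl(\Phi(\sigma_r)w_{jr}^++\Phi(-\sigma_r)w_{jr}^-\bigr)\Bigr\rangle .
\]
The integrand is measurable, whichever decompositions are chosen, because it equals $\frac12z^*\Phi(M)z$ with
\[
M=\begin{bmatrix}O&f\\f^*&O\end{bmatrix},\qquad z=\begin{bmatrix}V^*u_j\\V^Tu_j\end{bmatrix}.
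\]
We have $w_{jr}^++w_{jr}^-=\frac12(|\alpha_{jr}|^2+|\beta_{jr}|^2)$ and $w_{jr}^+-w_{jr}^-=\re(\overline{\alpha_{jr}}\beta_{jr})$. Hence $\nu_j$ has mass $\frac12\av{z^*z}=1$ and mean $\re\av{u_j^*VfV^Tu_j}=\lambda_j$. For each fixed $r$, the three sums in \eqref{eq:sums}, now taken over $1\le j\le sn$ and still divided by $n$, are equal to
\[
1,\qquad\re(d_n\eta_r^*\xi_r),\qquad\re(\eta_r^*f_n^*\xi_r).
\]
The second has modulus at most $|d_n|$. The third differs from $\sigma_r=\eta_r^*f^*\xi_r$ by at most $\|f-f_n\|$. Put $S=\frac1{sn}\sum_j\int F\,d\nu_j$. The estimates \eqref{eq:first} and \eqref{eq:second}, with $\sigma_r$ in place of $|f|$ and with the integrands averaged over $r$, now give the stated bound. Convergence follows from Theorem~\ref{thm:fejer}, applied to each entry of $f$.
\end{proof}

This is the distribution $\psi_{|f|}$, with $|f|=(ff^*)^{1/2}$, asserted in \cite[Theorem 3.4]{FFHMS}. (The limit displayed in that statement shows only the positive branch; both signs must appear, as in the definition of $\psi_{|f|}$.)

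The general $2$-by-$2$ block theorem from which \cite{FFHMS} derives \eqref{eq:limit} has played no role above. It too can be proved without a.c.s., by a standard rank-one argument for which we claim no novelty.

\begin{theorem}[{\cite[Theorem 3.1]{FFHMS}}]\label{thm:2by2}
Suppose $A_n\in\mathbb C^{m_n\times(n-m_n)}$ with $m_n=n/2+o(n)$, and $\{A_n\}_n\sim_\sigma g$ with $g\ge0$ on $D$. Let $E_n\in\mathbb C^{n\times n}$ be Hermitian with $\{E_n\}_n\sim_\sigma0$, and let
\[
K_n=\begin{bmatrix}O&A_n\\A_n^*&O\end{bmatrix}.
\]
Then, for every $F\in C_c(\mathbb R)$,
\[
\lim_{n\to\infty}\frac1n\tr F(K_n+E_n)=\frac1{\mu(D)}\int_D\frac{F(g)+F(-g)}2\,d\mu .
\]
\end{theorem}

\begin{proof}
Each singular triple $(\sigma,\xi,\eta)$ of $A_n$ gives eigenvectors $(\xi,\pm\eta)$ of $K_n$ with eigenvalues $\pm\sigma$. The remaining $|n-2m_n|=o(n)$ eigenvalues are zero. This proves the claim for $E_n=O$.

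Let $F\in C_c^2(\mathbb R)$. For a Hermitian matrix $X$, a unit vector $u$, and $t\ge0$, the increasingly ordered eigenvalues satisfy $\lambda_j(X)\le\lambda_j(X+tuu^*)\le\lambda_{j+1}(X)$, where $\lambda_{n+1}=+\infty$ \cite[Section 4.3]{HJ}. The intervals $[\lambda_j(X),\lambda_j(X+tuu^*)]$ thus have disjoint interiors, and their total length is $\tr(tuu^*)=t$. Integrating $F'$ over them gives
\[
|\tr F(X+tuu^*)-\tr F(X)|\le c\min(1,|t|),\qquad c=\max(\|F'\|_{L^1},\|F'\|_\infty).
\]
Exchanging the two matrices covers $t<0$. Adding the rank-one terms of the spectral decomposition of $E_n$ one at a time, we obtain
\[
\frac1n|\tr F(K_n+E_n)-\tr F(K_n)|\le\frac cn\sum_{j=1}^n\min(1,\sigma_j(E_n)).
\]
The right side tends to zero, as one sees by testing $\{E_n\}_n\sim_\sigma0$ on the function $1-\min(1,|x|)$.
\end{proof}

\section{Examples}

The first example shows that neither term on the right of \eqref{eq:bound} can be omitted. The second derives a rate of convergence for a function studied numerically in \cite{FFHMS}.

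\begin{example}
Let $f(\theta)=e^{\ii m\theta}$ with an integer $0\le m\le n$. Then $H_n=Y_{n-m}\oplus O_m$ and $\av{|f-f_n|}=m/n$. The difference on the left of \eqref{eq:bound} is exactly
\[
\frac mn\Bigl(F(0)-\frac{F(1)+F(-1)}2\Bigr)+\frac{\varepsilon}{2n}\bigl(F(1)-F(-1)\bigr),
\]
where $\varepsilon=1$ if $n-m$ is odd and $\varepsilon=0$ otherwise. For $m=n$ this does not depend on $n$, so the first term of the bound is needed. For $m=0$ and odd $n$, that term vanishes while the difference in general does not, so the second term is needed too.
\end{example}

\begin{example}
The estimate \eqref{eq:first} holds with $\av{|d_n|}$ in place of $n^{-1/2}$. Since $|d_n(\theta)|=|\sin n\theta|/(n|\sin\theta|)\le1$ and $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we have
\[
\av{|d_n|}\le\int_0^1\min\Bigl(1,\frac1{nt}\Bigr)dt=\frac{1+\log n}n .
\]
Now let $f(\theta)=\theta^2$ on $[-\pi,\pi]$, so that $|a_k|=2/k^2$ for $k\ne0$. Then
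\[
\av{|f-f_n|}\le\sum_{k\ge1}\frac4{k^2}\min\Bigl(1,\frac kn\Bigr)\le\frac{4(2+\log n)}n .
\]
For each $F\in C_c^2(\mathbb R)$, the error in \eqref{eq:limit} is therefore $O(n^{-1}\log n)$.
\end{example}

\section{Conclusions}

For integrable $f$ with real Fourier coefficients, the distribution of $\{Y_nT_n[f]\}_n$ as $\pm|f|$ follows from Taylor's formula, the three identities \eqref{eq:sums}, and Fej\'er's theorem. One computation covers even and odd $n$ as well as bounded and unbounded $f$, and it bounds the error for test functions in $C_c^2(\mathbb R)$. With singular vectors in place of the phase of $f$, it also covers matrix-valued functions with Hermitian Fourier coefficients.

\end{document}
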